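# Event Triggering Tolerates Large Generic Errors in Learned Backstepping Gains for Reaction-Diffusion PDEs with Strong Reaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered backstepping with a neural-operator gain is known to be stable when the approximation error is extremely small. We show how far this requirement can be relaxed by changing only the trigger. Let the diffusivity be one, let $a>0$ be half the mean of the reactivity $\lambda$, and let $q>a$ be the Robin coefficient. We assume strong reaction, $\max|\lambda|^2\le ca^3$, where $c$ is a small absolute constant, and allow a gain error of up to $c\,aq\,e^{ca(1-y)}$ at the point $y$.

Among these gains, those that no sampling times can stabilize are exactly the ones on finitely many explicit hyperplanes. For each other gain, a trigger built from the plant and that gain yields global exponential stability with a dwell time of order $a^{-2}$. For generic gains the decay rate is of order $a^2$, whereas the exact continuous-in-time loop has rate below $\pi^2/4$. The overshoot is not estimated.

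For one explicit family of plants, an exponentially small gain error destabilizes the continuous-in-time loop and every periodic sampling of it, while event triggering succeeds. For a second family, with the exact gain, every stabilizing sampling period is exponentially shorter than the event-triggered dwell time.

## I. INTRODUCTION

Event-triggered control (ETC) holds the input constant until a rule that monitors the state calls for an update. For reaction-diffusion PDEs under backstepping boundary control, static, dynamic and performance-barrier triggers were developed in [2], [3], [4], and fast sampling was treated in [5]. A recent theory for infinite-dimensional systems with bounded input operators is given in [6]. These designs are emulations: they start from a stable continuous-in-time loop and treat the holding error as a perturbation.

Neural operators (NOs) can replace the numerical solution of the backstepping kernel equations [7]. Yuan, Wang and Diagne [1] combined them with ETC, using the learned gain in both the control law and the trigger. Later work covers adaptive PDE-ODE cascades [8] and gain scheduling for hyperbolic systems [9], again for sufficiently small errors. With unit diffusivity and $\bar\lambda=\max|\lambda|\ge1$, the estimate in [1] needs a kernel error below $\exp(-2\bar\lambda e^{4\bar\lambda})$. It certifies a decay rate of at most $1/8$ and, for the exact gain, a dwell time $O(a^{-4})$.

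This paper asks how much of that accuracy is needed if the control law of [1] is kept and the trigger is redesigned. There are two results.

- Under strong reaction and $q>a$, Theorem 1 decides exactly which gains with error at most $c\,aq\,e^{ca(1-y)}$ can be stabilized. This tolerance is a fixed fraction of the exact gain at the actuator and grows exponentially away from it. The only exceptions lie on finitely many hyperplanes. Elsewhere the dwell time is of order $a^{-2}$, and the decay rate is generically of order $a^2$.
- Theorem 2 gives plants satisfying the assumptions of [1] for which periodic sampling can match neither this tolerance nor this dwell time. It also shows that an exceptional hyperplane can pass exponentially close to the exact gain.

To our knowledge, these are the first such characterization for learned gains and the first exponential separation between event-triggered and periodic sampling of a backstepping law. As in [1], the trigger uses $\lambda$, the learned gain and the full state. The constant $c$ comes from a compactness argument. We bound neither the overshoot nor the complexity of the trigger, so no computational saving is claimed.

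The proof uses the holding error as a second input. Near a critical sampling period the held input alternates in sign, and slightly unequal holds then steer the slow modes. That non-stabilizing sampling intervals can combine into a stabilizing schedule is known from finite-dimensional examples [10]. We also borrow stabilization by small parameter changes [11], quasi-static motion along a branch [12], and Lyapunov functions that are minima of quadratic forms [13] (see also [14]).

Section II formulates the problem and Section III analyzes the loop in the frequency domain. Section IV constructs the trigger. Section V contains the main result, Section VI the examples, and Section VII the conclusion.

**Notation:** $u[t]$ is the profile $u(\cdot,t)$ and $\|\cdot\|$ is the $L^2(0,1)$ norm. We write $\langle f,g\rangle=\int_0^1fg$, without conjugation. Square roots are principal, $\Sigma=\{s\ne0:|\arg s|<3\pi/4\}$, and $\zeta_l=\zeta+2\pi il$ for $l\in\mathbb Z$. Sums over $l$ are symmetric, and removable singularities are filled in. The constant $C$ may change from line to line.

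## II. PROBLEM FORMULATION AND CONTINUOUS-IN-TIME CONTROL DESIGN

### A. Problem statement

The plant is

$$u_t=u_{xx}+\lambda(x)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t).\tag{1}$$

A diffusivity $\varepsilon$ is removed by replacing $t$ with $\varepsilon t$ and $\lambda$ with $\lambda/\varepsilon$. Put

$$\bar\lambda=\max|\lambda|,\qquad a=\tfrac12\int_0^1\lambda,\qquad \wp=q-a.$$

**Assumption 1.** $\lambda\in C^2([0,1];\mathbb R)$ and $q>a>0$.

For $\lambda\not\equiv0$, this follows from the conditions $\lambda\ge0$ and $q>(\bar\lambda+1)/2$ of [1]. Given a real learned gain $\hat K\in L^2(0,1)$ and times $0=t_0<t_1<\cdots$, the input is

$$U(t)=\langle\hat K,u[t_j]\rangle,\qquad t\in[t_j,t_{j+1}).\tag{2}$$

Let $A=\partial_{xx}+\lambda$ with the homogeneous boundary conditions of (1). It has simple eigenvalues $\mu_1>\mu_2>\cdots$ with $\mu_n\le\bar\lambda-\pi^2(n-1)^2$, and real orthonormal eigenfunctions $e_n$. The numbers $b_n=e_n(1)$ are nonzero and bounded. Writing $f_n=\langle f,e_n\rangle$, we have $\dot u_n=\mu_nu_n+b_nU$. Hence $u[t_j+h]=\Phi(h)u[t_j]$ between events, where

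$$\Phi(h)f=e^{hA}f+\langle\hat K,f\rangle\Gamma(h),\qquad \Gamma_n(h)=b_n\frac{e^{\mu_nh}-1}{\mu_n}.\tag{3}$$

For $h>0$, the operator $\Phi(h)$ is compact and depends analytically on $h$.

### B. Continuous-in-time control design

The backstepping kernel [15] solves

$$k_{xx}-k_{yy}=\lambda(y)k,\qquad k_y(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^x\lambda.\tag{4}$$

The exact gain is $K(y)=\wp k(1,y)+k_x(1,y)$, and the gain error is $\tilde K=\hat K-K$. Under $U=\langle K,u[t]\rangle$, the map $u\mapsto u-\int_0^xku\,dy$ turns (1) into the heat equation with Robin coefficient $\wp$, whose decay rate is below $\pi^2/4$.

Extend $k$ and $\lambda$ evenly in $y$. In the variables $\xi=x+y$ and $\eta=x-y$,

$$k=-\tfrac12\int_0^{\xi/2}\lambda-\tfrac12\int_0^{\eta/2}\lambda+\tfrac14\int_0^\xi\!\!\int_0^\eta\lambda k.$$

Iteration gives $|k|\le\frac{\bar\lambda}2\sum_n(\bar\lambda\xi\eta/4)^n/n!^2\le\frac{\bar\lambda}2e^{\sqrt{\bar\lambda\xi\eta}}$. Differentiating the equation once then gives

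$$|K(y)|\le\tfrac{\bar\lambda}2\big(\wp+1+\tfrac{\bar\lambda}2\big)e^{\sqrt{\bar\lambda(1-y^2)}},\qquad K(1)=-a\big(q-\tfrac a2\big)-\tfrac{\lambda(0)+\lambda(1)}4.\tag{5}$$

Let $\varphi_s$ solve $\varphi''+\lambda\varphi=s\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. The function $\chi(s)=\varphi_s'(1)+q\varphi_s(1)$ is entire of order $1/2$, has simple zeros exactly at the $\mu_n$, and is positive for $s>\mu_1$. By (4), the backstepping map sends $\varphi_s$ to $\cosh(\sqrt s\,x)$. Applying $\partial_x+\wp$ at $x=1$ gives

$$\chi(s)-\langle K,\varphi_s\rangle=\chi_c(s):=\sqrt s\sinh\sqrt s+\wp\cosh\sqrt s.\tag{6}$$

**Definition 1.** The gain $\hat K$ is *singular* if

$$\hat K_n=0\ \text{ for some $n$ with }\mu_n\ge0,\qquad\text{or}\qquad\langle\hat K,\varphi_0\rangle=\chi(0).\tag{7}$$

The singular gains form at most $\sqrt{\bar\lambda}/\pi+2$ hyperplanes. The exact gain is not singular, by (6) and the positivity of $\chi_c$ on $[0,\infty)$.

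## III. THE NO-APPROXIMATED LOOP IN THE FREQUENCY DOMAIN

### A. The continuous-in-time loop

Green's formula gives $(s-\mu_n)\langle\varphi_s,e_n\rangle=b_n\chi(s)$. The return difference of the loop is therefore

$$P(s):=1-\sum_n\frac{\hat K_nb_n}{s-\mu_n}=1-\frac{\langle\hat K,\varphi_s\rangle}{\chi(s)}=\frac{\chi_c(s)-\langle\tilde K,\varphi_s\rangle}{\chi(s)}.\tag{8}$$

**Lemma 1.** There is an absolute constant $C$ such that, for $s\in\Sigma$ with $|s|\ge C(1+\bar\lambda)$ and $\kappa=\sqrt s$,

$$\frac{\chi_c(s)}{\chi(s)}=\frac{\kappa+\wp}{\kappa+q}\,e^{a/\kappa+E(s)},\qquad\Big|\frac{\varphi_s(y)}{\chi(s)}\Big|\le\frac Cq\,e^{-|\kappa|(1-y)/4}.$$

Here $E$ is analytic and $|E(s)|\le C\big((1+\bar\lambda)|s|^{-1}+\bar\lambda^2|s|^{-3/2}\big)$.

*Proof:* Put $\alpha=\varphi_s+\varphi_s'/\kappa$ and $\beta=(\varphi_s-\varphi_s'/\kappa)/\alpha$. Then $\alpha(0)=\beta(0)=1$ and

$$\frac{\alpha'}\alpha=\kappa-\frac\lambda{2\kappa}(1+\beta),\qquad\beta'=-2\kappa\beta+\frac\lambda{2\kappa}(1+\beta)^2.$$

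On $\Sigma$ we have $\operatorname{Re}\kappa\ge|\kappa|/3$. As long as $|\beta|\le2$, variation of constants gives $|\beta(x)|\le e^{-2|\kappa|x/3}+7\bar\lambda/|s|<2$. So this bound holds on all of $[0,1]$, and $\alpha$ does not vanish. It follows that $\operatorname{Re}(\alpha'/\alpha)\ge|\kappa|/4$ and

$$\ln\alpha(1)=\kappa-a/\kappa+O\big(\bar\lambda|s|^{-1}+\bar\lambda^2|s|^{-3/2}\big).$$

Both claims now follow from

$$2\varphi_s=\alpha(1+\beta),\quad2\chi=\alpha(1)\big[\kappa+q+(q-\kappa)\beta(1)\big],\quad2\chi_c=e^\kappa\big[\kappa+\wp+(\wp-\kappa)e^{-2\kappa}\big],$$

since $\max\{\gamma,|\gamma-\kappa|\}\le|\gamma+\kappa|$ for $\gamma\ge0$. ∎

### B. The sampled loop

For a function $p$, define

$$\mathcal F[p](\zeta)=1+(1-e^{-\zeta})\sum_l\frac{p(\zeta_l)-1}{\zeta_l},\tag{9}$$

$$\mathcal Q[p](\zeta,\zeta')=\frac\zeta{1-e^{-\zeta}}+p(\zeta')-1+\sum_{l\ne0}\Big[p(\zeta'_l)-p(\zeta_l)+\frac\zeta{\zeta_l}\big(p(\zeta_l)-1\big)\Big].$$

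The first expression is the classical aliasing sum for a zero-order hold. Separating its term $l=0$ gives

$$\mathcal F[p]=\frac{1-e^{-\zeta}}\zeta\big(p+\zeta J[p]\big),\qquad J[p](\zeta)=\frac1{1-e^{-\zeta}}-\frac1\zeta+\sum_{l\ne0}\frac{p(\zeta_l)-1}{\zeta_l}.\tag{10}$$

We call $w\ne0$ a left eigenvector for $z$ if $\langle w,\Phi(h)f\rangle=z\langle w,f\rangle$ for all $f$.

**Lemma 2.** Let $h>0$, $p(\zeta)=P(\zeta/h)$ and

$$F(h,z)=1-\sum_n\frac{\hat K_n\Gamma_n(h)}{z-e^{\mu_nh}}.$$

1. A nonzero $z\notin\{e^{\mu_nh}\}$ is an eigenvalue of $\Phi(h)$ if and only if $F(h,z)=0$. Moreover, $F(h,e^\zeta)=\mathcal F[p](\zeta)$.
2. Every left eigenvector can be normalized by $\langle w,\Gamma(h)\rangle=1$.
3. A simple zero $\rho=e^{\zeta'}<0$ of $F(h,\cdot)$ is an algebraically simple eigenvalue, with eigenvector $v=(\rho-e^{hA})^{-1}\Gamma(h)$. If $w$ is a normalized left eigenvector for $z=e^\zeta$ with $|\zeta|\le1$, then

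$$h(\rho-z)\langle w,\Phi'(h)v\rangle=(\rho-1)\,\mathcal Q[p](\zeta,\zeta').\tag{11}$$

*Proof:* The eigenvalue criterion and the formula for $v$ follow from (3). For real $m$ and $z=e^\zeta$, the partial fraction expansion of $\coth$ gives

$$\sum_l\frac1{\zeta_l-m}=\frac12+\frac{e^m}{z-e^m},\qquad(1-e^{-\zeta})\sum_l\frac1{\zeta_l(\zeta_l-m)}=\frac{e^m-1}{m(z-e^m)}.\tag{12}$$

The second identity with $m=\mu_nh$ gives $F(h,e^\zeta)=\mathcal F[p](\zeta)$. Here and below, the double series have terms $O(|l|^{-1}(|l|+n^2)^{-1})$ for $l\neq0$, so they converge absolutely.

A left eigenvector satisfies $(z-e^{\mu_nh})w_n=\langle w,\Gamma\rangle\hat K_n$. If $\langle w,\Gamma\rangle=0$, then $w$ is a multiple of a single $e_n$, which contradicts $\Gamma_n\ne0$. This proves statement 2.

The eigenspace of $\rho$ is one-dimensional. Its left eigenvector $(\rho-e^{hA})^{-1}\hat K$ pairs with $v$ to give $\partial_zF(h,\rho)\ne0$, so $\rho$ is algebraically simple. Since $\langle\hat K,v\rangle=1$,

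$$(\Phi'(h)v)_n=e^{\mu_nh}(\mu_nv_n+b_n)=(\rho-1)\frac{b_ne^{\mu_nh}}{\rho-e^{\mu_nh}}.$$

By (12), and by continuity at $\zeta=0$ and $\zeta=m$,

$$\frac{(\rho-z)e^m}{\rho-e^m}=\frac\zeta{1-e^{-\zeta}}\,\frac{e^m-1}m+(z-e^m)\Big[\sum_{l\ne0}\Big(\frac{1-\zeta/\zeta_l}{\zeta_l-m}-\frac1{\zeta'_l-m}\Big)-\frac1{\zeta'-m}\Big].$$

Put $m=\mu_nh$, multiply by $hb_nw_n$, and sum over $n$. The relations $\langle w,\Gamma\rangle=1$ and $(z-e^{\mu_nh})w_n=\hat K_n$ give (11). ∎

The right side of (11) does not contain $p(\zeta)$. Thus, whether timing can act on a slow mode is decided by the high-frequency response alone.

### C. The limit loop

By Lemma 1, the natural model for $P(a^2s)$ is

$$M_\theta(s)=e^{1/\sqrt s}\Big(1-\frac1{\sqrt s+\theta}\Big),\qquad\theta=q/a,$$

with $M_\infty(s)=e^{1/\sqrt s}$. Fix $\theta\in[1,\infty]$, and put $p_h(\zeta)=M_\theta(\zeta/h)$ and $F_h=\mathcal F[p_h]$. Zeros of $F_h$ are counted modulo $2\pi i$.

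**Lemma 3.** There are $h_c,r_0>0$, depending only on $\theta$, with the following properties.

1. For $h\le2h_c$, the function $F_h$ has no zero with $\operatorname{Re}\zeta\ge0$ and $0<|\zeta|\le r_0$.
2. The only zero of $F_{h_c}$ in $\{\operatorname{Re}\zeta\ge0\}\setminus2\pi i\mathbb Z$ is $i\pi$, and it is simple. For $h$ near $h_c$, the real part of its continuation $\zeta_*(h)$ has the sign of $h-h_c$.
3. $\mathcal Q[p_{h_c}](0,i\pi)>0$.

*Proof:* *Step 1: monotonicity.* We have

$$\ln M_\theta(s)=\int_{\theta-1}^\theta\frac{\gamma\,d\gamma}{s+\gamma\sqrt s},$$

read as $1/\sqrt s$ when $\theta=\infty$. Hence $|\ln M_\theta|\le|s|^{-1/2}$ on $\Sigma$, and $|M_\theta|\ge1$ for $\operatorname{Re}s\ge0$. Since $J[p_h]$ is bounded near $0$ for bounded $h$, statement 1 follows from (10), whatever $h_c$ is.

For $x>0$, write $\ln p_h(ix)=X(x)-iY(x)$ and $p_h(ix)=R(x)-iI(x)$. With $\sqrt{ix/h}=(1+i)t$, the integrand above equals

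$$\frac{\gamma^2-i\gamma(\gamma+2t)}{t\,(\gamma^2+(\gamma+2t)^2)}.$$

So $X$ and $Y$ are positive, have negative derivatives and tend to $0$ at infinity, and $Y(0^+)=\infty$. The function $xY(x)$ increases, because its integrand is $h\gamma(1-\xi)/(1+\xi^2)$ with $\xi=\gamma/(\gamma+2t)$. The same facts hold for $\theta=\infty$, where $X=Y=1/(2t)$.

Where $Y<\pi/2$, the function $I$ decreases and $x\,(\ln(R/x))'\le Y\tan Y-1$. Since $\arcsin(3/4)\cdot3/\sqrt7<0.97$,

$$(R/x)'<0\quad\text{wherever }Y\le\arcsin\tfrac34.\tag{13}$$

*Step 2: the critical period.* For $0<\phi\le\pi$, let $x_0,x_1,x_2,\ldots$ be $\phi,\ 2\pi-\phi,\ 2\pi+\phi,\ 4\pi-\phi,\ldots$. By (9) and (12),

$$\frac{F_h(i\phi)}{1-e^{-i\phi}}=\frac12-S(\phi)-iT(\phi),\qquad S=\sum_{j\ge0}\frac{I(x_j)}{x_j},\quad T=\sum_{j\ge0}(-1)^j\frac{R(x_j)}{x_j}.$$

If $Y(\phi)\le\pi/2$, then $Y(x_j)\ge\phi Y(\phi)/x_j$, and concavity of the sine gives $I(x_j)\ge(\phi/x_j)\sin Y(\phi)$. As $\sum x_j^{-2}=1/(2-2\cos\phi)$, we obtain

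$$S(\phi)\ge\frac{\phi\sin Y(\phi)}{2(1-\cos\phi)}.\tag{14}$$

Increase $h$ from $0$ until $Y(\pi)=\pi/4$. Then $S(\pi)$ grows from $0$ with positive derivative, and by (14) it ends at or above $\pi\sqrt2/8>1/2$. Define $h_c$ in this range by $S(\pi)=1/2$.

Since $T(\pi)=0$, we have $F_{h_c}(i\pi)=0$, with $\partial_hF_h(i\pi)<0$ for $h\le h_c$. The zero is simple, because $T'(\pi)=\sum_j(R/x)'(x_j)<0$ by (13).

*Step 3: no other zero.* Let $h\le h_c$ and $0<\phi<\pi$, and suppose that $S(\phi)=1/2$ and $T(\phi)=0$. On $[\pi,\infty)$ we have $Y<\pi/4$, so $I/x$ and $R/x$ are positive and decreasing there. Comparing $x_1,x_2,x_3,x_4,\ldots$ with $\pi,\pi,3\pi,3\pi,\ldots$ gives $0<\sum_{j\ge1}I(x_j)/x_j<S(\pi)\le1/2$. Together with the alternating series bound for $T$, this yields

$$0<I(\phi)<\phi/2,\qquad0<R(\phi)<\phi R(x_1)/x_1<\phi e^{X(\phi)}/\pi.$$

Hence $1\le\cos Y(\phi)+\sin Y(\phi)<\phi$. It follows that $Y(\phi)\le\pi Y(\pi)/\phi<\pi$, and then $Y(\phi)<\pi/2$ because $R(\phi)>0$. Now (14) gives

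$$\sin Y(\phi)\le\max_{x>0}\frac{1-\cos x}x=0.72\ldots<\tfrac34.$$

By (13), $R/x$ decreases strictly on $[\phi,\infty)$. Thus $T(\phi)>0$, a contradiction.

In the closed right half-plane, at distance at least $r_0$ from $2\pi i\mathbb Z$, we have $|F_h-1|\le C\sqrt h\sum_l|\zeta_l|^{-3/2}$ for $h\le2h_c$. This excludes zeros for small $h$ and for large $\operatorname{Re}\zeta$. For $h<h_c$ no zero lies on the boundary of this region. By the argument principle there is none inside, and by Hurwitz's theorem the interior is also zero-free at $h=h_c$.

Conjugation symmetry makes $e^{\zeta_*(h)}$ real, so $\zeta_*'(h_c)$ is real and nonzero. It is positive because there are no right half-plane zeros for $h<h_c$. This proves statement 2.

*Step 4: statement 3.* At $h=h_c$,

$$\mathcal Q[p_h](0,i\pi)=1+2\sum_{m\ge1}(-1)^{m+1}\big(R(m\pi)-1\big).$$

Write $R-1=(e^X-1)-I\tan(Y/2)$. Both terms decrease to $0$ on $[\pi,\infty)$, and $S(\pi)=1/2$ implies $I(\pi)\le\pi/4$. The alternating series bounds give $\mathcal Q\ge1-\frac\pi2\tan\frac\pi8>0$. ∎

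## IV. EVENT-TRIGGERED NO-APPROXIMATED BOUNDARY CONTROL DESIGN

For a dwell time $\tau>0$ and a rate $\sigma>0$, we use the trigger

$$t_{j+1}=\min\big\{t\ge t_j+\tau:\ V(u[t])\le e^{-2\sigma(t-t_j)}V(u[t_j])\big\},\tag{15}$$

where $V$ is the minimum of finitely many bounded quadratic forms. The next lemma adapts a known construction for switched systems [13] to compact operators.

**Lemma 4.** Suppose that every initial state admits a schedule with gaps in $[\tau,2\tau]$ and $e^{\sigma t_j}\|u[t_j]\|\to0$. Then there are such a $V$ and a constant $\Upsilon$ for which all solutions of (1), (2), (15) satisfy

$$\tau\le t_{j+1}-t_j\le2\tau,\qquad\|u[t]\|\le\Upsilon e^{-\sigma t}\|u[0]\|.\tag{16}$$

*Proof:* For a nonempty word $\mathbf h=(h_1,\ldots,h_n)$ with letters in $[\tau,2\tau]$, the operator $\Phi_{\mathbf h}=e^{\sigma\sum h_i}\Phi(h_n)\cdots\Phi(h_1)$ is compact. The sets $\{f:\|\Phi_{\mathbf h}f\|<1/2\}$ are therefore relatively weakly open in the closed unit ball. They cover it, so finitely many do.

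Let $\mathcal W$ consist of these words and all their final segments, including the empty word. Define

$$V_\emptyset(f)=\|f\|^2,\qquad V_{(h,\mathbf h)}(f)=\eta\|f\|^2+e^{2\sigma h}V_{\mathbf h}(\Phi(h)f),\qquad V=\min_{\mathbf h\in\mathcal W}V_{\mathbf h}.$$

Then $V_{\mathbf h}(f)\le\|\Phi_{\mathbf h}f\|^2+C\eta\|f\|^2$. For small $\eta>0$, we thus have $\eta\|f\|^2\le V(f)\le\|f\|^2$, and a nonempty word attains the minimum. Its first letter $h$ satisfies $e^{2\sigma h}V(\Phi(h)f)\le V(f)$.

So (15) fires by time $t_j+2\tau$, and $V(u[t_j])\le e^{-2\sigma t_j}V(u[0])$. Since $\Phi$ is bounded on $[0,2\tau]$, (16) follows. ∎

**Definition 2.** A *steerable branch* is a continuous family of simple zeros $\rho(h)<0$ of $F(h,\cdot)$, for $h\in[h_-,h_+]\subset(\tau,2\tau)$, with eigenvectors $v(h)$ as in Lemma 2, such that:

- (a) $|\rho(h_-)|<1$, and $\rho(h_+)$ has strictly larger modulus than every other eigenvalue of $\Phi(h_+)$;
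- (b) $\langle w,\Phi'(h)v(h)\rangle\ne0$ for every $h$ and every left eigenvector $w$ whose eigenvalue $z\ne\rho(h)$ satisfies $|z|\ge|\rho(h)|$.

Put $\sigma_0=\inf\{-\mu_n:\hat K_n=0\}$. This number is positive for nonsingular gains, and it is $+\infty$ outside countably many hyperplanes.

**Lemma 5.** If $\hat K$ is nonsingular and a steerable branch exists, then the hypothesis of Lemma 4 holds whenever

$$0<\sigma<\min\{\sigma_0,\ -h_-^{-1}\ln|\rho(h_-)|\}.$$

*Proof:* *Step 1: reaching the branch.* Let $f=u[0]$, $U=\langle\hat K,f\rangle$ and $d(h)=\langle\hat K,\Phi(h)f\rangle-U$. By (3),

$$\Phi(h_+)\Phi(h)f=\Phi(h_++h)f+d(h)\Gamma(h_+).\tag{17}$$

Let $w_+$ be the normalized left eigenvector for $\rho(h_+)$. Suppose first that $\langle w_+,\Phi(h)f\rangle=0$ on $[\tau,2\tau]$, and hence for all $h>0$ by analyticity. Pairing (17) with $w_+$ gives $d\equiv0$. Uniqueness of the coefficients in the Dirichlet series for $d'$ gives

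$$\hat K_n(\mu_nf_n+b_nU)=0\quad\text{for all }n.$$

If $U\ne0$, then no $\mu_n$ vanishes, since $\hat K$ is nonsingular. Dividing by $\mu_n$ and summing gives $P(0)=0$. By (8), this is the second case of (7), which is excluded.

So $U=0$, and $\hat K_nf_n=0$ whenever $\mu_n\ne0$. The same holds if $\mu_n=0$, because $\sum\hat K_nf_n=U=0$. Under any schedule the input then vanishes, and the state decays at rate at least $\sigma_0$.

In the remaining case, choose a first gap $h$ with $\langle w_+,\Phi(h)f\rangle\ne0$, and then use the gap $h_+$ repeatedly. By (a), the line spanned by $u[t_j]$ converges to $\mathbb Rv(h_+)$.

*Step 2: moving along the branch.* Fix $h_0\in[h_-,h_+]$. Scale the left eigenvector $w_0$ for $\rho_0=\rho(h_0)$ so that $\langle w_0,v(h_0)\rangle=1$. On the hyperplane $\{\langle w_0,x\rangle=1\}$, a gap $h$ acts on lines by

$$\Psi(x,h)=\Phi(h)x/\langle w_0,\Phi(h)x\rangle.$$

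Let $\Pi$ be the projection onto $W=\{\langle w_0,\cdot\rangle=0\}$ along $v(h_0)$. At $(v(h_0),h_0)$,

$$D_x\Psi=\rho_0^{-1}\Phi(h_0)|_W,\qquad D_h\Psi=\rho_0^{-1}\Pi\,\Phi'(h_0)v(h_0).$$

The operator $D_x\Psi$ is compact, so its spectral subspace for $\{|z|\ge1\}$ is finite-dimensional. Condition (b) is the Hautus controllability test on that subspace. Pole placement gives a bounded real functional $G$ such that $D_x\Psi+D_h\Psi\,G$ has spectral radius below one. This operator is a strict contraction in an equivalent norm.

Let $x_h$ be the point of the hyperplane on $\mathbb Rv(h)$. For $h$ near $h_0$, the map

$$x\mapsto\Psi\big(x,\ h+G(x-x_h)\big)$$

fixes $x_h$. By continuity of its derivative, it contracts a ball about $x_h$ whose radius does not depend on $h$, and it uses only gaps in $(\tau,2\tau)$. Hence $h_0$ has a neighborhood such that, for any $h,h'$ in it, every line close enough to $\mathbb Rv(h')$ can be made to converge to $\mathbb Rv(h)$, with gaps tending to $h$.

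Finitely many such neighborhoods cover $[h_-,h_+]$. Passing through them, we obtain a schedule whose gaps tend to $h_-$ and along which the line of the state tends to $\mathbb Rv(h_-)$. Then $\|u[t_{j+1}]\|/\|u[t_j]\|\to|\rho(h_-)|$, which proves the claim. ∎

## V. MAIN RESULT

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds. Let Assumption 1 be satisfied, and let

$$\bar\lambda^2\le ca^3,\qquad|\hat K(y)-K(y)|\le c\,aq\,e^{ca(1-y)}\quad\text{on }[0,1].\tag{18}$$

1. If $\hat K$ is singular, then (1), (2) has a solution that is the same for all sampling times and does not tend to zero.
2. If $\hat K$ is nonsingular, there is $\tau\in[ca^{-2},c^{-1}a^{-2}]$ with the following property. For every $\sigma\in(0,ca^2]$ with $\sigma<\sigma_0$, some trigger (15) achieves (16) for all $u[0]\in L^2(0,1)$. The functional $V$ and the constant $\Upsilon$ depend on $\lambda,q,\hat K,\sigma$, but not on $u[0]$.

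**Remark 1.** The first condition in (18) holds for every fixed reactivity with positive mean once the diffusivity is small. By (5), $|K(1)|$ is then of order $aq$.

If also $\bar\lambda\le4a$, then (5) gives $|K(y)|\le6aq\,e^{\sqrt{8a(1-y)}}$. In that case (18) even allows $\hat K=0$ outside a layer of width $O(1/a)$ at the actuator.

For open-loop unstable plants with $\bar\lambda\le4a$, the prefactor $c\,aq$ is optimal up to a constant. Replacing it by $(6e^{2/c}+1)aq$ admits every gain with $0\le\hat K\le1$, including nonsingular ones. For these gains, the maximum principle keeps the solution starting from $e_1>0$ above $e^{\mu_1t}e_1$ under every schedule.

### A. Proof of property 1 of Theorem 1

In the first case of (7), take $u[t]=e^{\mu_nt}e_n$ and $U\equiv0$. In the second, take $u[t]\equiv\varphi_0$ and $U\equiv\chi(0)$. Both satisfy (1), (2) for all sampling times. ∎

### B. Proof of property 2 of Theorem 1

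Suppose the property fails for $c=1/\nu$ for every positive integer $\nu$. Take a sequence of counterexamples with $q/a\to\theta\in[1,\infty]$. Since $\bar\lambda\ge2a$ and $\bar\lambda^2/a^3\to0$, we have $a\to\infty$ and $\bar\lambda/a^2\to0$.

*Step 1: convergence to the limit loop.* Fix $r>0$. For large $\nu$ and all $s\in\Sigma$ with $|s|\ge r$, Lemma 1 and (18) give

$$\Big|\frac{\langle\tilde K,\varphi_{a^2s}\rangle}{\chi(a^2s)}\Big|\le\frac{Ca}\nu\int_0^1e^{-(|s|^{1/2}/4-1/\nu)a(1-y)}dy\le\frac{8C}{\nu|s|^{1/2}}.$$

Also $|E(a^2s)|\le o(1)/|s|$, uniformly on this set. By (8),

$$\sup_{s\in\Sigma,\ |s|\ge r}|s|^{1/4}\,|P(a^2s)-M_\theta(s)|\to0\qquad\text{for every }r>0.\tag{19}$$

Consider gaps $h/a^2$ with $h\in[h_c/2,2h_c]$, so that $p(\zeta)=P(a^2\zeta/h)$ in Lemma 2. By (19), $\mathcal F[p]\to F_h$ uniformly in $h$ and on each set

$$D(r,r')=\{\operatorname{Re}\zeta\ge-r',\ \operatorname{dist}(\zeta,2\pi i\mathbb Z)\ge r\},\qquad0\le r'\le r/2.$$

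Likewise, $\mathcal Q[p]\to\mathcal Q[p_h]$ uniformly for $|\zeta|\le1$ and $|\zeta'-i\pi|\le1$. Indeed, by (19) and Cauchy's estimate, the $l$th terms of the two series differ by $o(1)|l|^{-5/4}$.

*Step 2: choice of constants.* Lemma 3 permits the following successive choices, which depend only on $\theta$.

- Choose $0<r\le\min\{1,r_0,h_c/4\}$ so that $\mathcal Q[p_h](\zeta,\zeta')\ne0$ when $|\zeta|$, $|\zeta'-i\pi|$ and $|h-h_c|$ are at most $r$.
- Choose $r'\in(0,r/2]$ so that $i\pi$ is the only zero of $F_{h_c}$ in $D=D(r,r')$.
- Choose $\delta\in(0,r]$ so that, for $|h-h_c|\le\delta$, the only zero of $F_h$ in $D$ is the simple zero $\zeta_*(h)$, with $|\zeta_*(h)-i\pi|<r'/2$ and

$$\operatorname{Re}\zeta_*(h_c-\delta)<0<\operatorname{Re}\zeta_*(h_c+\delta)=:2\epsilon.$$

Put $\tau=\frac23h_ca^{-2}$ and $h_\pm=(h_c\pm\delta)a^{-2}$. Then $[h_-,h_+]\subset(\tau,2\tau)$.

*Step 3: the branch.* Let $\nu$ be large, so that in particular $2h_c\mu_1/a^2<\epsilon<r$. By Rouché's theorem, $\mathcal F[p]$ has exactly one zero $\zeta^\nu(h)$ in $D$ for $|h-h_c|\le\delta$. This zero is simple, continuous in $h$, and converges uniformly to $\zeta_*(h)$. By conjugation symmetry, $\rho=e^{\zeta^\nu(h)}$ is real and negative.

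Let $z=e^\zeta\ne\rho$, with $|\operatorname{Im}\zeta|\le\pi$, be an eigenvalue of $\Phi(h/a^2)$ with $|z|\ge|\rho|$. If $\zeta$ were in $D$, then $z$ would differ from every $e^{\mu_nh/a^2}$, and $\zeta$ would be a second zero. Hence $|\zeta|<r$, and (11) gives condition (b).

At $h=h_c+\delta$, the function $F_h$ has no zero in $\{|\zeta|\le r,\ \operatorname{Re}\zeta\ge\epsilon\}$, by Lemma 3. For large $\nu$, neither does $\mathcal F[p]$. So all eigenvalues other than $\rho$ have modulus below $e^\epsilon<|\rho|$. At $h=h_c-\delta$ we have $|\rho|<1$. This gives condition (a).

Finally,

$$-\frac{\ln|\rho(h_-)|}{a^2h_-}\ \to\ -\frac{\operatorname{Re}\zeta_*(h_c-\delta)}{h_c-\delta}>0.$$

For large $\nu$, Lemmas 4 and 5 therefore give property 2 with $c=1/\nu$, a contradiction. ∎

## VI. EXAMPLES

The examples use a reactivity that resonates with the plant, built in the manner of von Neumann and Wigner [16]. Let $\omega$ be a positive odd multiple of $\pi$. Let $\vartheta_0\in(0,\pi/2)$ solve $4\sin\vartheta_0=\cos^3\vartheta_0$, and put

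$$\vartheta=\omega x+\vartheta_0,\qquad\lambda_\omega(x)=\omega^2\big(1+\sin\vartheta\cos\vartheta-\tfrac1{16}\cos^4\vartheta\big),\qquad q=\omega^2.$$

Then $\frac7{16}\omega^2\le\lambda_\omega\le\frac32\omega^2$, and the mean of $\lambda_\omega$ is $\frac{125}{128}\omega^2$. For $\lambda=\lambda_\omega$, direct differentiation shows that

$$\varphi_0=\frac{\cos\vartheta}{\cos\vartheta_0}\exp\Big(\frac14\int_{\vartheta_0}^\vartheta\cos^2\Big),\quad\varphi_0(1)=-e^{\omega/8},\quad\varphi_0'(1)=0,\quad\chi(0)=-qe^{\omega/8}.\tag{20}$$

Both plants in the next theorem satisfy the assumptions of [1].

**Theorem 2.** The following hold for all sufficiently large $\omega$.

1. Let $\lambda=\lambda_\omega$ and $\hat K(y)=K(y)-\gamma qe^{-\omega/8}y\lambda(y)$ with $\gamma\in[0,2]$, so that $|\tilde K|\le3\omega^4e^{-\omega/8}$.
   - For some $\gamma\in(0,1)$, the gain is singular.
   - For every $\gamma\in[1,2]$, the continuous-in-time loop is exponentially unstable, and so is periodic sampling with any period.
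   - For all but finitely many $\gamma$, a trigger (15) gives global exponential stability with dwell time at least $c\omega^{-4}$.
2. Let $\lambda=\lambda_\omega+\omega^2/256$ and $\hat K=K$. Periodic sampling is exponentially unstable for every period $h\ge e^{-\omega/20}$. A trigger (15) gives global exponential stability with dwell time at least $c\omega^{-4}$.

The gain in property 1 comes from the kernel $\hat k=k+\tilde K(y)/\wp$, whose accuracy in the sense of [1, Lemma 1] is $O(\omega^4e^{-\omega/8})$. So for these plants, a guarantee covering *every* kernel of a given accuracy needs an exponentially small threshold, whatever the trigger.

### A. Proof of property 1 of Theorem 2

For large $\omega$, condition (18) holds and $a\le\omega^2$. Each condition in (7) is affine in $\gamma$ and fails at $\gamma=0$. Theorem 1 therefore gives the third claim.

By (20), $\int_0^1y\lambda\varphi_0=-\int_0^1y\varphi_0''=-e^{\omega/8}-1$. So the entire function $\Delta=\chi P$ satisfies

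$$\Delta(0)=\wp-\gamma q(1+e^{-\omega/8}).$$

This vanishes for some $\gamma\in(0,1)$, which gives the first claim.

For $\gamma\ge1$ we use a parity argument of the kind in [17]. The functions $\Delta(s)$ and $\chi(s)F(h,e^{sh})$ are continuous on $[0,\infty)$. Both equal $\Delta(0)<0$ at $s=0$ and are positive for large $s$, so each has a positive zero.

A zero of the first gives the continuous-in-time solution $e^{st}\varphi_s$. At a zero of the second, either $F(h,e^{sh})=0$, or $s=\mu_n$ and $\hat K_n=0$. In both cases $e^{sh}>1$ is an eigenvalue of $\Phi(h)$. ∎

### B. Proof of property 2 of Theorem 2

The trigger exists by Theorem 1. Suppose that along some sequence $\omega\to\infty$ there are periods $h\ge e^{-\omega/20}$ for which $\Phi(h)$ has no eigenvalue in $|z|>1$. Then $F(h,\cdot)$ has no zero there. Here $P=\chi_c/\chi$, $a=\frac{251}{512}\omega^2<\wp$, and (19) holds.

We use the following form of Harnack's inequality. If $f$ is analytic and zero-free in $\{|z|>R\}\cup\{\infty\}$, with $f(\infty)=1$ and $\ln|f|\le B$, then

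$$\ln|f(z)|\le2BR/|z|.\tag{21}$$

After passing to a subsequence, one of three cases occurs.

*Case 1: $a^2h\to h^*<\infty$.* Put $\zeta=sh$ and $J=J[P(\cdot/h)]$. By (19), $J$ converges uniformly on $|\zeta|\le1$ to an analytic function $J^*$. If $h^*=0$, then $J^*(0)=1/2$. If $h^*>0$, then $J^*=J[p_{h^*}]$. This function continues to the right half-plane and is unbounded near $2\pi i$, because $|M_\theta|\ge1$. So $J^*$ vanishes at $0$ to some finite order $m\ge0$, with $m=0$ if $h^*=0$.

Consider $f(s)=1+\zeta J(\zeta)\chi(s)/\chi_c(s)$, with $s/\omega^2$ in a fixed compact subset of the open right half-plane. There $\zeta=O(\omega^{-2})$, $|\chi_c|\ge1$, and $|\chi|\le e^{C\omega}$ by Gronwall's inequality. By (10), $f$ has no zero. Thus the functions $\omega^{-1}\ln|f(\omega^2\,\cdot)|$ are harmonic and locally bounded above.

On a fixed disc far to the right, Lemma 1 gives $|P|\ge1/2$, so these functions tend to $0$ there. By Harnack's compactness theorem and unique continuation, they tend to $0$ locally uniformly in the right half-plane.

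Now let $s_1=\omega^2/256$. By (20), $|\chi(s_1)|=qe^{\omega/8}$. By Hurwitz's theorem, near $0$ the function $J$ is a monic polynomial of degree $m$ times a function bounded away from zero. Choose a circle about $s_1$, of radius at most $1$, at distance at least $1/(2m+2)$ from the $m$ corresponding values of $s$. On this circle,

$$|J|\ge\omega^{-4m}/C,\qquad|\zeta|\ge e^{-\omega/20},\qquad|\chi_c|\le Cqe^{\omega/16}.$$

By the maximum principle, $|\chi|\ge qe^{\omega/8}$ at some point of the circle. At that point $\omega^{-1}\ln|f|\ge1/80-o(1)$, a contradiction.

*Case 2: $\beta:=a\sqrt h\to\infty$ and $\omega^2h$ is bounded.* Fix a large constant $R_0>h\bar\lambda$. For $\operatorname{Re}\zeta>R_0$, Lemma 1 gives $P(\zeta/h)=e^{\beta g(\zeta)}$, where $g$ is analytic and

$$|g|\le C|\zeta|^{-1/2},\qquad g=\zeta^{-1/2}+O(|\zeta|^{-3/2})+O(1/\beta).$$

Along a subsequence, $g$ converges locally uniformly to some $g^*=\zeta^{-1/2}+O(|\zeta|^{-3/2})$. By (9), $\ln|F(h,e^\zeta)|\le C\beta$ on this half-plane. Hence (21) gives

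$$\beta^{-1}\ln|F(h,e^\zeta)|\le Ce^{-\operatorname{Re}\zeta}.$$

The harmonic function $\operatorname{Re}g^*$ is not identically zero and tends to $0$ along vertical lines, so it has no imaginary period. For almost every $\zeta$, the numbers $\operatorname{Re}g^*(\zeta_l)$ are therefore pairwise distinct.

If also $\operatorname{Re}g^*(\zeta)>0$, one term of (9) dominates, since the terms with $|l|>L$ total at most $C\beta e^{C\beta/\sqrt L}$. Then

$$\beta^{-1}\ln|F(h,e^\zeta)|\to\max_l\operatorname{Re}g^*(\zeta_l)\ge\operatorname{Re}g^*(\zeta).$$

By continuity, $\operatorname{Re}g^*(\zeta)\le Ce^{-\operatorname{Re}\zeta}$ everywhere. This is false for large real $\zeta$.

*Case 3: $\omega^2h\to\infty$.* Put $t=\omega^2/4$ and

$$f(z)=F(h,z)\prod_{\mu_n>0}\big(1-e^{\mu_nh}/z\big).$$

Since $K$ is nonsingular, $f$ is analytic and zero-free in $|z|>1$. The product has $O(\omega)$ factors. Also $\|K\|\le e^{C\omega}$ by (5), and $0\le\Gamma(h)\le e^{\bar\lambda h}/q$ by the maximum principle. Thus $\ln|f|\le C\omega(1+\omega^2h)$ for $|z|\ge e^{th}$.

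As $\mu_1\ge\min\lambda-\pi^2/4\ge\frac38\omega^2$, inequality (21) gives

$$\ln|f(e^{\mu_1h})|\le C\omega(1+\omega^2h)e^{-\omega^2h/8}=o(\omega).\tag{22}$$

On the other hand, $-K_1b_1=\chi_c(\mu_1)/\chi'(\mu_1)$ by (8). Since $th\ge1$, we have $1-e^{-xh}\ge x/(x+t)$ for $x\ge0$. Hadamard's product for $\chi$ then gives

$$f(e^{\mu_1h})\ge\frac{\chi_c(\mu_1)}{\chi'(\mu_1)}\,\frac1{\mu_1+t}\prod_{n\ge2}\frac{\mu_1-\mu_n}{\mu_1+t-\mu_n}=\frac t{\mu_1+t}\,\frac{\chi_c(\mu_1)}{\chi(\mu_1+t)}.$$

The function $\varphi_{\mu_1+t}$ is positive and satisfies $\varphi''\le\kappa_1^2\varphi$, where $\kappa_1^2=\mu_1-\frac3{16}\omega^2$. Comparison with $\cosh\kappa_1x$ gives $\chi(\mu_1+t)\le Cqe^{\kappa_1}$. Also $\chi_c(\mu_1)\ge\frac q4e^{\sqrt{\mu_1}}$ and $\sqrt{\mu_1}-\kappa_1\ge\omega/16$. Hence $f(e^{\mu_1h})\ge e^{\omega/16}/C$, which contradicts (22). ∎

## VII. CONCLUSION

Under Assumption 1 and the strong-reaction and error bounds (18), a learned backstepping gain can be stabilized by event timing if and only if it avoids finitely many explicit hyperplanes. The dwell time is of order $a^{-2}$, and the decay rate is generically of order $a^2$. For the resonant plants of Section VI, periodic sampling fails under exponentially small gain errors, or needs an exponentially small period even with the exact gain. Bounds on the overshoot and on the number of quadratic forms in the trigger remain open.
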